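\documentclass[letterpaper,10pt]{article}

\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[tiny]{titlesec}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1 \rvert\!\rvert\!\rvert}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\begin{center}
\textbf{CONVERGENCE OF VECTOR-VALUED SPECTRAL ANALYSIS\\ UNIFORMLY IN THE NUMBER OF DELAYS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\textbf{Abstract}
\end{center}

Vector-valued Spectral Analysis (VSA), due to Giannakis, Ourmazd, Slawinska, and Zhao, computes spatiotemporal patterns from a kernel matrix built with $Q$ delays, $N$ times on one orbit, and $S$ spatial points. It is known to converge as $N,S\to\infty$ with $Q$ fixed, and to yield Koopman-invariant subspaces if $Q\to\infty$ afterwards. We prove that for every ergodic system and almost every initial state, the eigenvalues and eigenspaces converge uniformly over all $Q\geq1$, the latter in the supremum norm. The three parameters may therefore tend to infinity in any manner. We also determine exactly which generic initial states have this property: they are those at which the moduli of the Fourier averages of the signal converge to its Koopman amplitudes. When this condition fails, a smooth system with a physical measure can lose all its nontrivial eigenvalues at $Q=N$, and no growth of $Q$ is slow enough to be safe for all systems. For Gaussian kernels and their Markov normalizations we obtain error bounds with constants independent of $Q$. These give the optimal rate $N^{-1/2}$ for a class of chaotic and mixed-spectrum systems.

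\bigskip

\section{Introduction}

Many methods for finding coherent structure in the output of a dynamical system compare stretches of a signal rather than single snapshots. Singular Spectrum Analysis (SSA) \cite{VautardGhil89} does so with a covariance kernel, and Nonlinear Laplacian Spectral Analysis \cite{GiannakisMajda12} with a Gaussian kernel normalized as in diffusion maps \cite{CoifmanLafon06}. In Vector-valued Spectral Analysis (VSA), Giannakis, Ourmazd, Slawinska, and Zhao \cite{GOSZ} compare the histories recorded at individual spatial points. The resulting eigenfunctions depend jointly on the state and the position, and need not separate into temporal and spatial factors.

The theory of these methods rests on two limits. First, at a fixed number $Q$ of delays, the matrices computed from $N$ times and $S$ spatial points converge spectrally to an integral operator $K_Q$ \cite[Theorem~4]{GOSZ}. The proof follows \cite{VonLuxburgEtAl08,DasGiannakis19} and uses only equidistribution of the samples. Second, as $Q\to\infty$, $K_Q$ tends to an operator $K_\infty$ that commutes with the Koopman operator \cite[Theorem~3]{GOSZ}. For scalar kernels this limit was studied by Das and Giannakis \cite{DasGiannakis19}, and Giannakis \cite{Giannakis21} later quantified the coherence of the eigenfunctions at finite $Q$. For the covariance kernel, Zhen, Chapron, M\'emin, and Peng \cite{ZhenEtAl22} identified the iterated limits of the eigenvalues with the atoms of the spectral measure of the signal.

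In all of these results the sample size tends to infinity first. They do not say how much data a given $Q$ requires, although the windows used in practice are long; \cite{GOSZ} takes $Q=500$ with $N=10{,}000$. Windows proportional to the sample size have been analyzed for SSA of perturbed finite-rank signals, notably by Nekrutkin \cite{Nekrutkin10}. We know of no such result for general ergodic systems or for nonlinear kernels. Dimension-free rates are available for kernel matrices of independent samples \cite{RosascoEtAl10}, but consecutive delay vectors share $Q-1$ entries, so their range of dependence grows with $Q$.

In this paper we show that the amount of data needed does not grow with $Q$. Specifically: a) the spectral convergence in \cite{GOSZ} is uniform over all $Q\geq1$ for almost every initial state, with no mixing or smoothness assumption, for covariance, Gaussian, variable-bandwidth, and Markov kernels; b) among equidistributed orbits, uniform convergence is equivalent to an explicit condition on Fourier averages; c) for fixed-bandwidth Gaussian kernels and their Markov normalizations, the error is bounded by that of scalar ergodic averages and spatial quadrature, times a constant independent of $Q$; and d) under the hypotheses of \cite{GOSZ} alone, no prescribed sequence $Q(N)\to\infty$ works for all systems. Taking the spatial domain to be a point gives the same results for scalar time series.

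The condition in b) is not new in itself. In diffraction theory it is the Bombieri--Taylor formula for the intensities of Bragg peaks \cite{Lenz09}, and it is a weakening of the notion of a Wiener--Wintner point studied in \cite{LenzStrungaru25,BabelEtAl25}. Our contribution is its equivalence with spectral convergence. The proofs use the second Gowers--Host--Kra seminorm \cite{HostKra05}, a stability theorem of Eisner and Tao \cite{EisnerTao12}, and the comparison of integral operators through covariance operators of features, as in \cite{RosascoEtAl10}.

Section~\ref{secBackground} defines the systems and operators. The main results are stated in Section~\ref{secMain}, and Section~\ref{secWave} shows on a traveling wave how convergence can fail. Section~\ref{secConclusions} concludes. The longer proofs occupy three appendices.

\section{\label{secBackground}Background}

\subsection{Dynamical system and observables}

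Let $T:X\to X$ be a continuous map of a compact metric space, with an ergodic invariant probability measure $\mu$. In the setting of \cite{GOSZ}, $T$ is the time-$\tau$ map of a flow restricted to a compact forward-invariant set; we keep $\tau$ fixed. The support of $\mu$ may be much smaller than $X$. The spatial domain is a compact metric space $Y$ with a Borel probability measure $\nu$. We put $\Omega=X\times Y$ and $\rho=\mu\times\nu$, and let $T$ act on $\Omega$ by $T(x,y)=(Tx,y)$. The signal is a continuous function $F:\Omega\to\mathbb R$, and $F_y=F(\cdot,y)$.

For $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\Pi_\theta$ be the orthogonal projection of $L^2(\mu)$ onto $\ker(U-e^{i\theta})$, where $Uf=f\circ T$ is the Koopman operator. By ergodicity, this kernel is either trivial or spanned by a function $z_\theta$ with $|z_\theta|=1$. We write
\[
M_N^\theta f=\frac1N\sum_{n=0}^{N-1}e^{-in\theta}f\circ T^n,\qquad M_N=M_N^0 .
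\]
By the mean ergodic theorem, $M_N^\theta f\to\Pi_\theta f$ in $L^2(\mu)$.

\subsection{\label{secKernels}Kernels in delay-coordinate space}

The normalized delay vector at $\omega\in\Omega$ is
\[
v_Q(\omega)=Q^{-1/2}\big(F(\omega),F(T\omega),\ldots,F(T^{Q-1}\omega)\big)\in\mathbb R^Q .
\]
We label a window by its first state. Labeling it by its last state gives the same matrices from a given record of $N+Q-1$ snapshots.

A statement that is uniform in $Q$ needs a rule relating the kernels for different $Q$. We call a sequence $k_Q:\Omega\times\Omega\to\mathbb R$ \emph{admissible} if it is of one of the following types.
\begin{enumerate}[(K1)]
\item $k_Q(\omega,\omega')=h\big(\langle v_Q(\omega),v_Q(\omega')\rangle,a_Q(\omega),a_Q(\omega')\big)$. Here $a_Q=M_Qa$ for a continuous map $a:\Omega\to\mathbb R^d$, and $h$ is continuous and symmetric in its last two arguments. The choice $a=F^2$ yields the Gaussian kernel
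\begin{equation}\label{eqGauss}
\bar k_Q(\omega,\omega')=\exp\big(-|v_Q(\omega)-v_Q(\omega')|^2/\epsilon\big),\qquad\epsilon>0 .
\end{equation}
With $\bar F(x,y)=\int F_y\,d\mu$, the choice $a=(F,\bar F)$ yields the covariance kernel
\begin{equation}\label{eqCov}
\frac1Q\sum_{q=0}^{Q-1}(F-\bar F)(T^q\omega)\,(F-\bar F)(T^q\omega').
\end{equation}
\item $k_Q(\omega,\omega')=\exp\big(-s_Q(\omega)s_Q(\omega')|v_Q(\omega)-v_Q(\omega')|^2/\epsilon\big)$, where
\[
s_Q=(\sigma_Q\xi_Q)^\gamma,\qquad\sigma_Q=\int\bar k_Q(\cdot,\omega')\,d\rho(\omega'),\qquad\xi_Q=(M_Q\zeta^2)^{1/2}.
\]
Here $\gamma>0$, and $\zeta$ is a fixed continuous real function, such as the speed $|F\circ T-F|/\tau$.
\item $k_Q(\omega,\omega')=u_Q(\omega)k^0_Q(\omega,\omega')u_Q(\omega')$, where $k_Q^0$ is of type (K2), or of type (K1) with $h>0$, and
\[
r_Q=\int k^0_Q(\cdot,\omega')\,d\rho(\omega'),\qquad l_Q=\int\frac{k^0_Q(\cdot,\omega')}{r_Q(\omega')}\,d\rho(\omega'),\qquad u_Q=(l_Qr_Q)^{-1/2}.
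\]
\end{enumerate}
These types cover all the VSA kernels constructed in \cite{GOSZ}. We denote by $K_Q$ the self-adjoint integral operator on $L^2(\rho)$ with kernel $k_Q$. Type (K3) is the symmetric form of the Markov operator $P_Q$, whose kernel is $k_Q^0(\omega,\omega')/(l_Q(\omega)r_Q(\omega'))$. The two operators have the same eigenvalues, and multiplication by $(r_Q/l_Q)^{1/2}$ takes eigenfunctions of $K_Q$ to those of $P_Q$.

\subsection{\label{secInfinite}The infinite-delay limit}

The arguments of $h$ in (K1) are uniformly bounded ergodic averages for $T\times T$, so they converge in $L^2(\rho\times\rho)$ to invariant functions. This property survives the continuous functions and integrations used in (K1)--(K3). Hence every admissible sequence converges in $L^2(\rho\times\rho)$ to a $T\times T$-invariant kernel $k_\infty$. As in \cite[Theorem~3]{GOSZ}, it follows that $K_Q\to K_\infty$ in Hilbert--Schmidt norm and that $K_\infty$ commutes with composition by $T$. The eigenspaces of $K_\infty$ at nonzero eigenvalues are thus spanned by patterns of the form $z_\theta\otimes\psi$ with $\psi\in L^2(\nu)$.

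\subsection{Data-driven operators}

Given $x_0\in X$, let $x_n=T^nx_0$ and $\mu_N=N^{-1}\sum_{n<N}\delta_{x_n}$. The state $x_0$ is \emph{generic} if $\mu_N\to\mu$ weakly. Fix finitely supported probability measures $\nu_S$ converging weakly to $\nu$, and set $\rho_{NS}=\mu_N\times\nu_S$. A hat will indicate that $\rho$ has been replaced by $\rho_{NS}$ everywhere in the definition of an object. Thus $\hat K_Q$ is the matrix acting on $L^2(\rho_{NS})$ with kernel $\hat k_Q$. The dependence on $N$ and $S$ is left implicit.

Let $\lambda_{0,Q}\geq\lambda_{1,Q}\geq\cdots$ be the positive eigenvalues of $K_Q$ and $\lambda_{-1,Q}\leq\lambda_{-2,Q}\leq\cdots$ the negative ones, with multiplicity, each list padded with zeros if finite. An eigenfunction $\phi$ at an eigenvalue $\lambda\neq0$ extends continuously to all of $\Omega$ by $\lambda^{-1}\int k_Q(\cdot,\omega')\phi(\omega')\,d\rho(\omega')$. We always use this extension, and its analog for $\hat K_Q$, as in \cite{VonLuxburgEtAl08,GOSZ}. For a compact interval $I\not\ni0$ and real orthonormal eigenfunctions $\phi_{j,Q}$, the spectral projection for $I$ has the continuous kernel
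\[
\pi_{I,Q}(\omega,\omega')=\sum_{\lambda_{j,Q}\in I}\phi_{j,Q}(\omega)\phi_{j,Q}(\omega').
\]
We call $I$ \emph{$\delta$-isolated} for $K_Q$ if $\dist(I,0)\geq\delta$ and both endpoints of $I$ are at distance at least $\delta$ from the spectrum of $K_Q$. The spectral error is
\[
\mathcal E_\delta(Q,N,S)=\sup_{j\in\mathbb Z}|\hat\lambda_{j,Q}-\lambda_{j,Q}|+\sup_{I\ \delta\text{-isolated for }K_Q}\|\hat\pi_{I,Q}-\pi_{I,Q}\|_{C(\Omega\times\Omega)} .
\]
It also controls individual patterns. If $\phi$ is a unit eigenfunction of $K_Q$ with eigenvalue in a $\delta$-isolated $I$, then $\int\hat\pi_{I,Q}(\cdot,\omega')\phi(\omega')\,d\rho(\omega')$ lies in the span of the corresponding data-driven eigenfunctions and is uniformly within $\mathcal E_\delta$ of $\phi$. In this notation, the conclusion of \cite[Theorem~4]{GOSZ} amounts to $\mathcal E_\delta(Q,N,S)\to0$ for generic $x_0$ and each fixed $Q$.

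\section{\label{secMain}Data-driven approximation with arbitrarily many delays}

\subsection{Phase-coherent states}

For every generic $x_0$, every $f\in C(X)$, and every $\theta$, one has the known inequality
\begin{equation}\label{eqUpper}
\limsup_{N\to\infty}|M_N^\theta f(x_0)|\leq\|\Pi_\theta f\|_2 .
\end{equation}
Indeed, $|M_N^\theta f|\leq M_N|M_L^\theta f|+2L\|f\|_\infty/N$, and one lets $N\to\infty$ and then $L\to\infty$. The inequality can be strict, because equidistribution allows the phase of an oscillation to drift slowly.

\begin{defn}
A generic state $x_0$ is \emph{phase-coherent} if
\begin{equation}\label{eqCoherent}
\lim_{N\to\infty}|M_N^\theta F_y(x_0)|=\|\Pi_\theta F_y\|_2\qquad\text{for all }\theta\in\mathbb T,\ y\in\supp\nu .
\end{equation}
\end{defn}

Only the moduli are required to converge. For instance, a sequence $e^{i(n\theta+\log\log n)}$ has averages at frequency $\theta$ whose moduli tend to $1$, although the averages themselves have no limit. Equation~\eqref{eqCoherent} is automatic if $\theta=0$, by genericity, or if $\Pi_\theta F_y=0$, by \eqref{eqUpper}. The next proposition collects standard facts of Wiener--Wintner type; see \cite{Lenz09,LenzStrungaru25,BabelEtAl25}.

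\begin{prop}\label{propCoherent}
The following states are phase-coherent:
\begin{enumerate}[(i)]
\item $\mu$-almost every state.
\item Every $x_0$ such that $\dist(T^nx_0,T^nx')\to0$ for some phase-coherent $x'$.
\item Every generic state, provided that for each Koopman eigenvalue $e^{i\theta}$ there is $z\in C(X)$ with $|z|=1$ and $z\circ T=e^{i\theta}z$ on all of $X$. This includes all weakly mixing systems.
\end{enumerate}
\end{prop}

\begin{proof}
There are countably many eigenvalues, and for each of them $M_N^\theta f=z_\theta M_N(f\bar z_\theta)$ almost everywhere. Birkhoff's theorem, applied to a countable dense set of $f\in C(X)$, gives (i). Claim (ii) follows from uniform continuity. For (iii), write $\Pi_\theta F_y=cz$. Then $M_N^\theta(cz)(x_0)=cz(x_0)$, while $M_N^\theta(F_y-cz)(x_0)\to0$ by \eqref{eqUpper}.
\end{proof}

For an ergodic SRB measure of a $C^2$ diffeomorphism without zero Lyapunov exponents, the stable manifolds through any set of full $\mu$-measure fill a set of positive volume; this is why such measures are physical \cite{Young02}. By (i) and (ii), phase coherence then holds on a set of positive volume.

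\subsection{Spectral convergence}

Our main result, proved in Appendix~\ref{appMain}, is the following.

\begin{thm}\label{thmMain}
For a generic state $x_0$, the following are equivalent:
\begin{enumerate}[(a)]
\item $x_0$ is phase-coherent.
\item For every admissible sequence of kernels and every $\delta>0$,
\[
\lim_{N,S\to\infty}\ \sup_{Q\geq1}\ \mathcal E_\delta(Q,N,S)=0 .
\]
\item For the covariance kernel \eqref{eqCov}, or for the Gaussian kernel \eqref{eqGauss} with some $\epsilon>0$, there is a sequence $S(N)\to\infty$ such that the eigenvalues computed with $Q=N$ and $S=S(N)$ satisfy $\hat\lambda_{j,N}\to\lambda_{j,\infty}$ for every $j\geq0$.
\end{enumerate}
In particular, (b) holds for $\mu$-almost every $x_0$, and for every generic $x_0$ if the system is weakly mixing.
\end{thm}

The proof also shows that under (a), $\hat r_Q-r_Q$ and $\hat l_Q-l_Q$ tend to zero uniformly in $Q$ and $\omega$. Claim (b) therefore carries over to the eigenfunctions of the Markov operators $P_Q$. The two limits of \cite{GOSZ} can now be merged into one.

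\begin{cor}\label{corJoint}
Let $x_0$ be phase-coherent and the kernels admissible. As $Q,N,S\to\infty$, with no relation among them, $\sup_j|\hat\lambda_{j,Q}-\lambda_{j,\infty}|\to0$. If $I\not\ni0$ is a compact interval with endpoints outside the spectrum of $K_\infty$, then $\hat\pi_{I,Q}$ converges in $L^2(\rho\times\rho)$ to the kernel of the spectral projection of $K_\infty$ for $I$, whose range is Koopman-invariant.
\end{cor}

\begin{proof}
Since $K_Q\to K_\infty$ in norm, $\sup_j|\lambda_{j,Q}-\lambda_{j,\infty}|\to0$, and $I$ is $\delta$-isolated for some $\delta>0$ and all large $Q$. The spectral projections converge in norm and have bounded rank, so they converge in Hilbert--Schmidt norm. Now apply Theorem~\ref{thmMain}(b).
\end{proof}

\subsection{\label{secRates}Rates of convergence}

Ergodicity alone gives no rate, so we measure the error against that of scalar averages. For $G:X^n\to\mathbb R$, let $\Lip_i(G)$ be the Lipschitz constant in the $i$-th variable. For real $f\in C(X)$, let $[f]$ be the infimum of $\sum_i\Lip_i(G)$ over all $n$ and all representations $f(x)=G(x,Tx,\ldots,T^{n-1}x)$. Define
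\[
R_N=\sup_{[f]\leq1}\Big\|M_Nf-\int f\,d\mu\Big\|_{L^2(\mu)},\qquad W_S=\sup_{\Lip(g)\leq1}\Big|\int_Yg\,d(\nu_S-\nu)\Big| .
\]
Neither quantity involves $Q$ or the kernel. In Appendix~\ref{appRates} we prove:

\begin{thm}\label{thmRate}
Let $F$ be Lipschitz, let $k_Q$ be the Gaussian kernel \eqref{eqGauss} or its normalization (K3), and let $x_0$ have distribution $\mu$.
\begin{enumerate}[(a)]
\item There is a constant $C$, depending only on $\epsilon$, $\|F\|_\infty$, and $\Lip(F)$, such that for all $Q,N,S\geq1$ and $0<\delta\leq1$,
\[
\Big(\mathbb E\sum_j|\hat\lambda_{j,Q}-\lambda_{j,Q}|^2\Big)^{1/2}+\delta^2\big(\mathbb E\,\mathcal E_\delta(Q,N,S)^2\big)^{1/2}\leq C\,(R_N+W_S).
\]
\item Suppose there is a constant $D$ such that, for all $n$ and all $G:X^n\to\mathbb R$,
\begin{equation}\label{eqDevroye}
\operatorname{Var}_\mu G(x,Tx,\ldots,T^{n-1}x)\leq D\sum_i\Lip_i(G)^2 .
\end{equation}
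Then $R_N=O(N^{-1/2})$. The same bound holds for the product of such a system with a circle rotation whose rotation number is badly approximable.
\end{enumerate}
\end{thm}

Inequality \eqref{eqDevroye} holds for Gibbs measures on mixing subshifts of finite type and for systems modeled by aperiodic Young towers with exponential tails \cite{ChazottesEtAl05,ChazottesGouezel12}. The products in (b) have mixed spectrum. In all these cases the sampling error is $O(N^{-1/2})$ for every $Q$, although the record contains only about $1+N/Q$ disjoint windows.

The exponent $1/2$ cannot be improved. Take a Bernoulli shift on $\{0,1\}^{\mathbb N}$ with parameter $p\notin\{0,1/2,1\}$, let $Y$ be a point, let $F$ be the first coordinate, and use \eqref{eqGauss} with $Q=1$. If $\hat p$ is the observed frequency of ones, then
\[
\sum_j\hat\lambda_{j,1}^2=1-2\hat p(1-\hat p)(1-e^{-2/\epsilon}).
\]
By the central limit theorem this deviates from $\sum_j\lambda_{j,1}^2$ by order $N^{-1/2}$, and the deviation is at most twice the $\ell^2$ error of the eigenvalues.

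\section{\label{secWave}Application to a traveling wave}

\subsection{Overview of the model}

Let $X=[0,1]\times\mathbb T$, and let $T$ be the time-one map of
\begin{equation}\label{eqFlow}
\dot r=-\Gamma(r),\qquad\dot\alpha=1+r,
\end{equation}
where $\Gamma$ is smooth, $\Gamma(0)=0$, and $\Gamma>0$ on $(0,1]$. Let $Y=\mathbb T$ with normalized Lebesgue measure, and $F((r,\alpha),y)=\cos(\alpha+y)$. The signal is a wave whose speed decreases to $1$. Every orbit approaches the cycle $r=0$, on which $T$ is an irrational rotation. Hence every state is generic for the uniform measure $\mu$ on the cycle. Thus $\mu$ is physical, and \cite[Theorem~4]{GOSZ} applies at every $x_0$.

For the Gaussian kernel,
\[
k_\infty(\omega,\omega')=\exp\big(-(1-\cos(\alpha+y-\alpha'-y'))/\epsilon\big).
\]
The functions $e^{in(\alpha+y)}$ are eigenfunctions of $K_\infty$ with eigenvalues $e^{-1/\epsilon}I_n(1/\epsilon)>0$, where $I_n$ is the modified Bessel function. Normalization (K3) divides these eigenvalues by the largest one.

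\subsection{Results and discussion}

\begin{prop}\label{propWave}
Consider the Gaussian kernel or its normalization (K3), and any sequence $S(N)\to\infty$.
\begin{enumerate}[(a)]
\item If $\Gamma(r)=r^3/2$ and $Q=N$, then for every $x_0$ off the cycle, $\hat\lambda_{j,N}\to0$ for all $j\geq1$, although $\lambda_{j,\infty}>0$.
\item For every sequence $Q(N)\to\infty$ there is a $\Gamma$ with the following property. For every $x_0$ off the cycle and every $\delta>0$, the unit eigenfunctions of $\hat K_{Q(N)}$ with eigenvalue at least $\delta$ have oscillation tending to zero on $\supp\rho$. In particular, the conclusion of Corollary~\ref{corJoint} fails along $Q(N)$.
\end{enumerate}
\end{prop}

\begin{proof}
We use the Kusmin--Landau inequality \cite[Theorem~2.1]{GrahamKolesnik91}: if $\psi'$ is monotone and $\eta\leq\psi'\leq2\pi-\eta$ on an interval, then the sum of $e^{i\psi(q)}$ over the integers $q$ in that interval is $O(1/\eta)$. For two solutions of \eqref{eqFlow} with angles $\alpha_1,\alpha_2$, the derivative of $\alpha_1+\alpha_2$ is monotone and lies in $[2,4]$. Expanding the products of cosines therefore gives
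\begin{equation}\label{eqWaveDist}
|v_Q(\omega_1)-v_Q(\omega_2)|^2=1-\Real\Big(\frac{e^{i(y_1-y_2)}}Q\sum_{q<Q}e^{i(\alpha_1(q)-\alpha_2(q))}\Big)+O(1/Q),
\end{equation}
uniformly in $\omega_1,\omega_2$. Let $r(t)$ be the radial coordinate of the orbit of $x_0$.

(a) Here $r(t)=(t+c)^{-1/2}$ with $c\geq1$. For samples at times $m<n<N$, the phase in \eqref{eqWaveDist} has derivative $r(m+t)-r(n+t)$. On $[0,N]$ this is monotone, at most $1$, and at least $(n-m)(2N+c)^{-3/2}/2$. The average in \eqref{eqWaveDist} is thus $O(\sqrt N/(n-m))$, and $\bar k_N-e^{-1/\epsilon}\to0$ in $L^2(\rho_{NS}\times\rho_{NS})$. The normalizing functions are bounded above and below, and approach constants in $L^2(\rho_{NS})$. In both cases $\hat K_N$ is within $o(1)$ of a rank-one operator.

(b) Choose $t_1<t_2<\cdots$, tending to infinity, such that $N+Q(N)\geq t_k$ implies $Q(N)\geq4^k$. By summing bump functions with small coefficients, choose $\Gamma$ with $\Gamma\leq2^{-k-1}/t_{k+1}$ on $[2^{-k-1},2^{-k}]$ for every $k$. Crossing this interval takes time at least $t_{k+1}$, so $r(t_{k+1})\geq2^{-k-1}$ for large $k$. With $Q=Q(N)$ and $t_k\leq N+Q<t_{k+1}$, we get $Q\,r(N+Q)\geq2^{k-1}\to\infty$.

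Now let $\omega_1$ be a sample at time $n<N$ and $\omega_2\in\supp\rho$. The phase has the monotone derivative $r(n+t)\in[r(N+Q),1]$, so $\bar k_Q(\omega_1,\omega_2)\to e^{-1/\epsilon}$ uniformly. With or without normalization, $\hat k_Q(\omega_1,\omega_2)$ is then independent of $\omega_2$ up to a uniform $o(1)$. The extension formula for eigenfunctions gives the claim.
\end{proof}

In (a) the phase drifts like $2\sqrt t$. No window of fixed length detects this drift asymptotically, but it makes most pairs of long windows nearly orthogonal. Claim (b) shows that phase coherence cannot be traded for slow growth of $Q$.

\section{\label{secConclusions}Conclusions}

We have shown that the data-driven VSA operators approximate their ideal counterparts uniformly in the number of delays exactly when the sampled generic orbit is phase-coherent. This holds almost surely, and it replaces the iterated limit leading to Koopman-invariant patterns by a single unrestricted limit.

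Our errors are absolute. Eigenvalues that tend to zero with $Q$, such as those associated with the continuous spectrum, are resolved by Theorem~\ref{thmRate} only while they are large compared with $R_N+W_S$. We have not obtained relative bounds in that regime, nor rates for the variable-bandwidth kernels (K2).

\appendix

\section{\label{appAverages}Delay vectors along a generic orbit}

Throughout Appendices~\ref{appAverages} and~\ref{appMain}, $x_0$ is generic. Functions in $C(X)$ and $C(X\times X)$ may be complex, and $|\cdot|$ denotes the Euclidean norm on tensors.

\subsection{Averages over sliding windows}

For $b\in C(X\times X)$, let $b_Q=Q^{-1}\sum_{q<Q}b\circ(T\times T)^q$. Its limit $b_\infty$ in $L^2(\mu\times\mu)$ is the orthogonal projection of $b$ onto the invariant functions. The classical splitting into discrete and weakly mixing parts \cite{EisnerEtAl15} gives
\begin{equation}\label{eqKronecker}
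(f\otimes\bar f)_\infty=\sum_\theta\Pi_\theta f\otimes\overline{\Pi_\theta f},\qquad\|(f\otimes\bar f)_\infty\|_2^2=\sum_\theta\|\Pi_\theta f\|_2^4=:\tn{f}^4 .
\end{equation}
The seminorm $\tn{f}$ is the second Gowers--Host--Kra seminorm, and $\tn f\leq\|f\|_2$.

\begin{lem}\label{lemWindows}
Let $f\in C(X)$ and $b\in C(X\times X)$.
\begin{enumerate}[(i)]
\item $\int|M_Qf-\int f\,d\mu|\,d\mu_N\to0$ as $N,Q\to\infty$.
\item If $h$ is real, convex, and Lipschitz on a compact convex set containing the range of $b$, then
\[
\limsup_{Q\to\infty,\ N\geq Q}\int h(b_Q)\,d(\mu_N\times\mu_N)\leq\int h(b_\infty)\,d(\mu\times\mu).
\]
\item $\limsup_{N,Q\to\infty}\|(f\otimes\bar f)_Q\|_{L^2(\mu_N\times\mu_N)}\leq\tn f^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mu_N^q=N^{-1}\sum_{n<N}\delta_{x_{n+q}}$. Since $N\mu_N^q=(N+q)\mu_{N+q}-q\mu_q$, we have $\mu_N^{q}\to\mu$ weakly along every sequence with $N\to\infty$ and $q\leq N$. Then also $\mu_N^q\times\mu_N^q\to\mu\times\mu$. So the integrals of a fixed continuous function against these measures converge uniformly over $q\leq N$.

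(i) Assume $\int f\,d\mu=0$ and fix $L$. Since $M_Qf=M_QM_Lf+O(L/Q)$, the integral is at most $M_NM_Q|M_Lf|(x_0)+O(L/Q)$. The first term is symmetric in $N$ and $Q$, so we may evaluate it assuming $Q\leq N$. It equals $Q^{-1}\sum_{q<Q}\int|M_Lf|\,d\mu_N^q$, which tends to $\|M_Lf\|_1$. Let $L\to\infty$.

(ii) We have $b_Q=(b_L)_Q+O(L/Q)$, so Jensen's inequality gives
\[
\int h(b_Q)\,d(\mu_N\times\mu_N)\leq\frac1Q\sum_{q<Q}\int h(b_L)\,d(\mu_N^q\times\mu_N^q)+O(L/Q).
\]
The right side tends to $\int h(b_L)\,d(\mu\times\mu)$. Let $L\to\infty$.

(iii) With $f_n=f(x_n)$, the square of the norm is
\begin{equation}\label{eqBox}
\frac1{N^2Q^2}\sum_{m,n<N}\ \sum_{q,q'<Q}f_{m+q}\,\bar f_{n+q}\,\bar f_{m+q'}\,f_{n+q'} .
\end{equation}
This is symmetric in $N$ and $Q$. We may thus assume $Q\leq N$, and apply (ii) with $h=|\cdot|^2$ together with \eqref{eqKronecker}.
\end{proof}

\subsection{Uniform convergence of moments}

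For a continuous $a:\Omega\to\mathbb R^d$, let $\Theta_Q=(1,a_Q,v_Q):\Omega\to\mathbb R^{1+d+Q}$. These maps are bounded uniformly in $Q$, and equicontinuous in $y$ uniformly in $x$ and $Q$. They are in general not equicontinuous in $x$, which is why the compactness argument used at fixed $Q$ does not apply. The next result replaces it.

\begin{prop}\label{propMoments}
If $x_0$ is phase-coherent, then for every $p\geq1$,
\[
\Delta_p(N,S):=\sup_{Q\geq1}\Big|\int\Theta_Q^{\otimes p}\,d(\rho_{NS}-\rho)\Big|\longrightarrow0\qquad(N,S\to\infty).
\]
\end{prop}

\begin{proof}
\emph{Reduction to one spatial point.} Write $\rho_{NS}-\rho=\mu_N\times(\nu_S-\nu)+(\mu_N-\mu)\times\nu$. The functions $y\mapsto\langle c,\Theta_Q(x,y)^{\otimes p}\rangle$, with $x$, $Q$, and the unit tensor $c$ arbitrary, form a bounded equicontinuous family. By the Arzel\`a--Ascoli theorem, the first part tends to zero as $S\to\infty$, uniformly in $N$ and $Q$. For the second part, dominated convergence reduces the claim to
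\[
\sup_Q\Big|\int\Theta_Q(\cdot,y)^{\otimes p}\,d(\mu_N-\mu)\Big|\to0\qquad\text{for each }y\in\supp\nu .
\]
Each fixed $Q$ is covered by genericity, so it suffices to treat the limit $N,Q\to\infty$. All limits below are of this kind. By Lemma~\ref{lemWindows}(i) and the mean ergodic theorem, $a_Q(\cdot,y)$ may be replaced by the constant $\int a(\cdot,y)\,d\mu$ in both integrals.

For $f\in C(X)$ put $v[f]=Q^{-1/2}(f\circ T^q)_{q<Q}$, and for $m\in\{\mu,\mu_N\}$ put
\[
\mathcal M_m(f_1,\ldots,f_p)=\int v[f_1]\otimes\cdots\otimes v[f_p]\,dm .
\]
After expanding the tensor power, it remains to prove, for $f=F_y$ and every $p$, that
\begin{equation}\label{eqGoal}
|\mathcal M_{\mu_N}(f,\ldots,f)-\mathcal M_\mu(f,\ldots,f)|\to0 .
\end{equation}

\emph{Control by the seminorm.} We have $|\mathcal M_m|^2=\int\prod_i(f_i\otimes\bar f_i)_Q\,d(m\times m)$, and $|(f_i\otimes\bar f_i)_Q(x,x')|^2\leq M_Q|f_i|^2(x)\,M_Q|f_i|^2(x')$. For any index $j$, the Cauchy--Schwarz inequality gives
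\[
|\mathcal M_m|^2\leq\|(f_j\otimes\bar f_j)_Q\|_{L^2(m\times m)}\int\prod_{i\neq j}M_Q|f_i|^2\,dm .
\]
By Lemma~\ref{lemWindows}(i) and (iii) when $m=\mu_N$, and by the mean ergodic theorem when $m=\mu$,
\begin{equation}\label{eqControl}
\limsup|\mathcal M_m(f_1,\ldots,f_p)|\leq\tn{f_j}\prod_{i\neq j}\|f_i\|_2 .
\end{equation}

\emph{Approximate eigenfunctions.} Let $\Lambda=\{\theta:\Pi_\theta f\neq0\}$, and write $\Pi_\theta f=c_\theta z_\theta$ for $\theta\in\Lambda$. Fix a finite $J\subseteq\Lambda$ and $\eta\in(0,1)$. For $\theta\in J$ choose $g_\theta\in C(X)$ with $|g_\theta|\leq1$ and $\|g_\theta-z_\theta\|_2\leq\eta$. Since $\|\Pi_\theta(f-c_\theta g_\theta)\|_2\leq|c_\theta|\eta$, equations \eqref{eqUpper} and \eqref{eqCoherent} give
\[
\liminf_{L\to\infty}|M_L^\theta g_\theta(x_0)|\geq1-\eta .
\]
Take $L=N+Q$, and let $\beta_\theta$ be the number of modulus one with the same argument as $M_L^\theta g_\theta(x_0)$. For large $L$,
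\begin{equation}\label{eqTrack}
\frac1L\sum_{n<L}|g_\theta(x_n)-\beta_\theta e^{in\theta}|^2\leq2-2|M_L^\theta g_\theta(x_0)|\leq3\eta .
\end{equation}
Let $e_\theta=Q^{-1/2}(e^{iq\theta})_{q<Q}$. An integer is of the form $n+q$, with $n<N$ and $q<Q$, in at most $\min(N,Q)$ ways, and $L\min(N,Q)\leq2NQ$. Hence
\[
\frac1N\sum_{n<N}|v[g_\theta](x_n)-\beta_\theta e^{in\theta}e_\theta|^2\leq6\eta .
\]
Invariance of $\mu$ also gives $\int|v[g_\theta]-z_\theta e_\theta|^2\,d\mu\leq\eta^2$.

Let $\theta_1,\ldots,\theta_p\in J$, and put $\vartheta=\sum_i\theta_i$ and $E=e_{\theta_1}\otimes\cdots\otimes e_{\theta_p}$. All the vectors involved have norm at most one. Replacing one tensor factor at a time, we get
\begin{align*}
\mathcal M_{\mu_N}(g_{\theta_1},\ldots,g_{\theta_p})&=\Big(\prod_i\beta_{\theta_i}\Big)\Big(\frac1N\sum_{n<N}e^{in\vartheta}\Big)E+O(p\sqrt\eta),\\
\mathcal M_{\mu}(g_{\theta_1},\ldots,g_{\theta_p})&=\Big(\int\prod_iz_{\theta_i}\,d\mu\Big)E+O(p\eta),
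\end{align*}
with absolute implied constants. If $\vartheta\neq0$ in $\mathbb T$, the first coefficient of $E$ tends to zero and the second is zero. If $\vartheta=0$, then \eqref{eqTrack} and genericity give
\[
\prod_i\beta_{\theta_i}=\frac1L\sum_{n<L}\prod_i\beta_{\theta_i}e^{in\theta_i}=\int\prod_ig_{\theta_i}\,d\mu_L+O(p\sqrt\eta)=\int\prod_iz_{\theta_i}\,d\mu+O(p\sqrt\eta)+o(1).
\]
Thus the phases $\beta_\theta$, which need not converge, respect every resonance. In both cases the two tensors differ by $O(p\sqrt\eta)+o(1)$.

\emph{Conclusion.} Let $f'=\sum_{\theta\in J}c_\theta g_\theta$ and $A_J=\sum_{\theta\in J}|c_\theta|$. Then
\[
\|f'\|_2\leq\|f\|_2+\eta A_J,\qquad\tn{f-f'}\leq\Big(\sum_{\theta\in\Lambda\setminus J}|c_\theta|^4\Big)^{1/4}+\eta A_J .
\]
Replace $f$ by $f'$ one argument at a time using \eqref{eqControl}, and then expand $f'$. The upper limit of the left side of \eqref{eqGoal} is at most
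\[
2p\,\tn{f-f'}\,(\|f\|_2+\eta A_J)^{p-1}+O(p\sqrt\eta\,A_J^p).
\]
Let $\eta\to0$, and then let $J$ increase to $\Lambda$.
\end{proof}

\section{\label{appMain}Proof of Theorem~\ref{thmMain}}

Claim (b) implies (c) because $\lambda_{j,N}\to\lambda_{j,\infty}$. The last sentence of the theorem follows from Proposition~\ref{propCoherent}. We prove the two remaining implications.

\subsection{\label{appSufficient}Proof that (a) implies (b)}

In the definition of $\Theta_Q$, take the map $a$ from (K1), or $a=(F^2,\zeta^2)$ for (K2); for (K3), take the map belonging to $k_Q^0$. Let $B=\sup_{Q,\omega}|\Theta_Q(\omega)|$.

\begin{defn}
A sequence of real kernels $k_Q\in C(\Omega\times\Omega)$ is \emph{tame} if for every $\eta>0$ there are an integer $p$ and real matrices $C_Q$, with operator norms bounded uniformly in $Q$, such that
\begin{equation}\label{eqTame}
\big|k_Q(\omega,\omega')-\langle\Theta_Q(\omega)^{\otimes p},C_Q\Theta_Q(\omega')^{\otimes p}\rangle\big|\leq\eta\qquad\text{for all }Q,\omega,\omega' .
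\end{equation}
\end{defn}

Tame sequences are uniformly bounded. Write $(k*k')(\omega,\omega')=\int k(\omega,\cdot)k'(\cdot,\omega')\,d\rho$, and define $\hat*$ in the same way with $\rho_{NS}$. For a given $p$, let $\Sigma_Q=\int\Theta_Q^{\otimes p}(\Theta_Q^{\otimes p})^\top d\rho$. Then $\|\Sigma_Q\|,\|\hat\Sigma_Q\|\leq B^{2p}$ and $\|\hat\Sigma_Q-\Sigma_Q\|\leq\Delta_{2p}$.

\begin{lem}\label{lemTame}
If $k_Q$ and $k_Q'$ are tame, so is $k_Q*k_Q'$, and
\begin{equation}\label{eqCompose}
\sup_Q\|k_Q\,\hat*\,k_Q'-k_Q*k_Q'\|_\infty\to0\qquad(N,S\to\infty).
\end{equation}
Every admissible sequence is tame and satisfies $\sup_Q\|\hat k_Q-k_Q\|_\infty\to0$.
\end{lem}

\begin{proof}
Because $\Theta_Q$ has a coordinate equal to $1$, the integer $p$ in \eqref{eqTame} can be increased without changing $\|C_Q\|$. So tame sequences form a vector space. They are closed under transposition, under uniform limits, and, by taking tensor products of the matrices, under pointwise products. By the Weierstrass theorem, a function of finitely many tame sequences is tame whenever it is continuous on a compact set containing their joint range.

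If $k_Q$ and $k_Q'$ have the exact form in \eqref{eqTame}, then so do $k_Q*k_Q'$ and $k_Q\,\hat*\,k_Q'$, with matrices $C_Q\Sigma_QC_Q'$ and $C_Q\hat\Sigma_QC_Q'$. Their difference is at most $B^{2p}\|C_Q\|\|C_Q'\|\Delta_{2p}$. Proposition~\ref{propMoments} and uniform approximation give the first assertion.

The sequences $1$, $\langle v_Q(\omega),v_Q(\omega')\rangle$, and the components of $a_Q(\omega)$ and $a_Q(\omega')$ have the exact form with $p=1$. So kernels of type (K1) are tame, and for them $\hat k_Q=k_Q$.

For (K2), $\sigma_Q=\bar k_Q*1$ is tame, and $\hat\sigma_Q-\sigma_Q\to0$ uniformly by \eqref{eqCompose}. The kernel is a fixed continuous function of $\sigma_Q(\omega)$, $\sigma_Q(\omega')$, and the bounded sequences just listed. Both claims follow.

For (K3), $k_Q^0$ and $\hat k_Q^0$ lie between two positive constants independent of $Q,N,S$, and so do the normalizing functions. Apply the first assertion to $r_Q=k_Q^0*1$, and then to $l_Q=k_Q^1*1$, where $k_Q^1(\omega,\omega')=k_Q^0(\omega,\omega')/r_Q(\omega')$. Since $\hat k_Q^0-k_Q^0\to0$ uniformly, we find in turn that $r_Q$ and $l_Q$ are tame and that $\hat r_Q-r_Q$ and $\hat l_Q-l_Q$ tend to zero uniformly. The same then holds for $k_Q$.
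\end{proof}

\emph{Eigenvalues.} Fix $\eta>0$ and choose $p$ and $C_Q$ as in \eqref{eqTame}. Since $k_Q$ is symmetric, we may symmetrize $C_Q$. On $L^2(\rho)$, the approximating kernel has the same nonzero eigenvalues as $\Sigma_Q^{1/2}C_Q\Sigma_Q^{1/2}$, with multiplicity, and likewise on $L^2(\rho_{NS})$ with $\hat\Sigma_Q$. For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|\leq\|A-A'\|^{1/2}$ \cite[Theorem~X.1.1]{Bhatia97}. Weyl's inequality now gives
\[
\sup_j|\hat\lambda_{j,Q}-\lambda_{j,Q}|\leq\|\hat k_Q-k_Q\|_\infty+2\eta+2B^p\|C_Q\|\Delta_{2p}^{1/2}.
\]
Take the supremum over $Q$, let $N,S\to\infty$, and then let $\eta\to0$.

\emph{Eigenspaces.} Let $B_0$ bound all the kernels $k_Q$ and $\hat k_Q$. For real $\chi\in C([-B_0,B_0])$, define
\[
k_Q^\chi(\omega,\omega')=\langle k_Q(\omega,\cdot),\chi(K_Q)k_Q(\omega',\cdot)\rangle_{L^2(\rho)},
\]
and define $\hat k_Q^\chi$ analogously. Both are bounded by $B_0^2\|\chi\|_\infty$. For $\chi(t)=t^n$, they are the $(n+2)$-fold products $k_Q*\cdots*k_Q$ and $\hat k_Q\,\hat*\cdots\hat*\,\hat k_Q$. Lemma~\ref{lemTame} and induction on $n$ give
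\begin{equation}\label{eqChi}
\sup_Q\|\hat k_Q^\chi-k_Q^\chi\|_\infty\to0
\end{equation}
for polynomials $\chi$. By the bound just noted, \eqref{eqChi} extends to all continuous $\chi$, uniformly on relatively compact subsets of $C([-B_0,B_0])$.

For a $\delta$-isolated interval $I$, let
\begin{equation}\label{eqCutoff}
\chi_I(t)=\max\{0,\,1-2\dist(t,I)/\delta\}.
\end{equation}
Once the eigenvalue error is below $\delta/2$, $\chi_I$ agrees with the indicator of $I$ on the spectra of both $K_Q$ and $\hat K_Q$. For $\chi(t)=t^{-2}\chi_I(t)$, extended by zero at the origin, we then have $k_Q^\chi=\pi_{I,Q}$ and $\hat k_Q^\chi=\hat\pi_{I,Q}$. For fixed $\delta$, these functions $\chi$ are uniformly bounded and uniformly Lipschitz. Equation~\eqref{eqChi} therefore proves (b). \qed

\subsection{Proof that (c) implies (a)}

We first show that (c) forces equality in Lemma~\ref{lemWindows}(ii), and then that this equality rules out phase drift. For $b\in C(X\times X)$, define
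\[
D_N(b)=\|b_\infty\|^2_{L^2(\mu\times\mu)}-\|b_N\|^2_{L^2(\mu_N\times\mu_N)},\qquad D(b)=\limsup_{N\to\infty}D_N(b).
\]
By Lemma~\ref{lemWindows}(ii), $\liminf_ND_N(b)\geq0$ for every $b$. Since $D_N$ satisfies the parallelogram law, it follows that
\begin{equation}\label{eqDeficit}
D(b+b')\leq2D(b)+2D(b'),\qquad0\leq D(b)\leq\|b_\infty\|_2^2 .
\end{equation}
Also, $D_N(b\circ(T\times\mathrm{id}))=D_N(b)+O(1/N)$. Hence $\mathcal N=\{b:D(b)=0\}$ is a complex vector space, invariant under composition with $T\times\mathrm{id}$.

In the Gaussian case, put $b^{y,y'}(x,x')=(F_y(x)-F_{y'}(x'))^2$ and $h(t)=e^{-2t/\epsilon}$. In the covariance case, put $b^{y,y'}(x,x')=(F-\bar F)(x,y)\,(F-\bar F)(x',y')$ and $h(t)=t^2$. In both cases $k_Q^2=h(b_Q^{y,y'})$, and there is $c_0>0$ such that $h(t)-c_0t^2$ is convex on a compact interval containing the ranges of all $b^{y,y'}$.

\begin{lem}\label{lemEquality}
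If (c) holds, then $b^{y,y}\in\mathcal N$ for every $y\in\supp\nu$.
\end{lem}

\begin{proof}
Set $d_N(y,y')=D_N(b^{y,y'})$ and
\[
H_N(y,y')=\int h(b_N^{y,y'})\,d(\mu_N\times\mu_N)-\int h(b_\infty^{y,y'})\,d(\mu\times\mu).
\]
Both sequences are uniformly bounded and equicontinuous on $Y\times Y$. The operators in (c) are positive semidefinite, so Fatou's lemma gives
\[
\liminf_N\int k_N^2\,d(\rho_{NS}\times\rho_{NS})=\liminf_N\sum_{j\geq0}\hat\lambda_{j,N}^2\geq\sum_{j\geq0}\lambda_{j,\infty}^2=\int k_\infty^2\,d(\rho\times\rho).
\]
By equicontinuity we may replace $\nu_{S(N)}$ by $\nu$ on the left. Thus $\liminf_N\int H_N\,d(\nu\times\nu)\geq0$.

On the other hand, Lemma~\ref{lemWindows}(ii), applied to $h(t)-c_0t^2$, gives $\limsup_N(H_N+c_0d_N)\leq0$ pointwise. By Fatou's lemma the same holds after integration, and so $\limsup_N\int d_N\,d(\nu\times\nu)\leq0$. Every uniform limit point of $(d_N)$ is therefore continuous and nonnegative with zero integral, and must vanish on $\supp\nu\times\supp\nu$. By the Arzel\`a--Ascoli theorem, $d_N\to0$ on that set.
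\end{proof}

We will use the case $k=2$ of the following result, which we state in that case only.

\begin{thm}[Eisner and Tao {\cite[Theorem~1.2]{EisnerTao12}}]\label{thmET}
Let $N$ exceed an absolute constant, and let $|g_n|\leq1$ for $0\leq n<N$. Suppose that the mean of $g_{n_1}\bar g_{n_2}\bar g_{n_3}g_{n_4}$ over all quadruples in $\{0,\ldots,N-1\}^4$ with $n_1+n_4=n_2+n_3$ is at least $1-\eta$. Then there are $\vartheta\in\mathbb T$ and $|\beta|=1$ with $N^{-1}\sum_{n<N}|g_n-\beta e^{in\vartheta}|\leq\kappa(\eta)$. Here $\kappa(\eta)$ does not depend on $N$ and tends to zero with $\eta$.
\end{thm}

Fix $y\in\supp\nu$ and $\theta\neq0$ with $\Pi_\theta F_y=cz\neq0$, where $z=z_\theta$. These are the only cases in which \eqref{eqCoherent} needs proof. Let $\eta>0$ be small, and choose $g\in C(X)$ with $|g|\leq1$ and $\|g-z\|_2\leq\eta$. Write $g_n=g(x_n)$.

\emph{Isolating one frequency.} Apply $M_L^\theta$ to $b^{y,y}$ in its first variable. By Lemma~\ref{lemEquality}, the result lies in $\mathcal N$. By \eqref{eqKronecker}, its invariant part converges as $L\to\infty$ to $-2|c|^2z\otimes\bar z$ in the Gaussian case, and to $|c|^2z\otimes\bar z$ in the covariance case. So there is $b'\in\mathcal N$ with $\|b'_\infty-z\otimes\bar z\|_2\leq\eta$. Since $z\otimes\bar z$ is invariant, we also have $\|(g\otimes\bar g)_\infty-z\otimes\bar z\|_2\leq2\eta$. By \eqref{eqDeficit}, $D(g\otimes\bar g)\leq2(3\eta)^2$. As $(1-2\eta)^2-18\eta^2>1-20\eta$, we obtain
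\begin{equation}\label{eqNearOne}
\|(g\otimes\bar g)_N\|^2_{L^2(\mu_N\times\mu_N)}\geq1-20\eta\qquad\text{for all large }N .
\end{equation}

\emph{A linear phase at each scale.} To each quadruple in Theorem~\ref{thmET} assign the defect $1-\Real(g_{n_1}\bar g_{n_2}\bar g_{n_3}g_{n_4})\in[0,2]$. The quadruple occurs exactly $1+\min_in_i$ times as $(m+q,n+q,m+q',n+q')$ in \eqref{eqBox} with $Q=N$. The other terms of \eqref{eqBox} also have nonnegative defect. By \eqref{eqNearOne}, the quadruples with $\min_in_i\geq\sqrt\eta N$ therefore have total defect at most $20\sqrt\eta N^3$. There are at most $4(\sqrt\eta N+1)N^2$ other quadruples, and at least $2N^3/3$ in all. So the mean defect is at most $50\sqrt\eta$ for large $N$.

The mean in Theorem~\ref{thmET} is real by symmetry. With $\kappa=\kappa(50\sqrt\eta)$, that theorem provides, for every $N\geq N_0$, a frequency $\theta_N$ and a number $|\beta_N|=1$ such that
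\begin{equation}\label{eqLinear}
\frac1N\sum_{n<N}|g_n-\beta_Ne^{in\theta_N}|\leq\kappa .
\end{equation}

\emph{Matching the scales.} Let $t\in[-\pi,\pi]$ represent $\theta_N-\theta_{2N}$. Comparing \eqref{eqLinear} at $N$ and $2N$ gives $|N^{-1}\sum_{n<N}e^{int}|\geq1-3\kappa$. For $N\geq2$, we have the elementary bound
\[
1-\Big|\frac1N\sum_{n<N}e^{int}\Big|\geq c_1\min(1,N^2t^2),
\]
with an absolute constant $c_1>0$. For small $\eta$ it follows that $|t|\leq C\sqrt\kappa/N$, with $C$ absolute.

Fix $N\geq N_0$. Summing over the scales $2^kN$, we see that $\theta_{2^kN}$ converges to some $\theta_*\in\mathbb T$, and lies within $2C\sqrt\kappa/(2^kN)$ of it. By \eqref{eqLinear},
\begin{equation}\label{eqAllScales}
|M_{2^kN}^{\theta_*}g(x_0)|\geq1-\kappa'\quad\text{for all }k\geq0,\qquad\kappa'=\kappa+2C\sqrt\kappa .
\end{equation}
Letting $k\to\infty$ and using \eqref{eqUpper}, we get $\|\Pi_{\theta_*}g\|_2\geq1-\kappa'$, which exceeds $\eta$ when $\eta$ is small. But $\|\Pi_{\theta'}g\|_2\leq\eta$ for all $\theta'\neq\theta$. Hence $\theta_*=\theta$, whichever $N$ we started from.

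The case $k=0$ of \eqref{eqAllScales} now gives $|M_N^\theta g(x_0)|\geq1-\kappa'$ for every $N\geq N_0$. Applying \eqref{eqUpper} to $F_y-cg$, we conclude that
\[
\liminf_{N\to\infty}|M_N^\theta F_y(x_0)|\geq|c|(1-\kappa'-\eta).
\]
Let $\eta\to0$. Together with \eqref{eqUpper}, this proves \eqref{eqCoherent}. \qed

\section{\label{appRates}Proof of Theorem~\ref{thmRate}}

\subsection{Proof of Claim (a)}

We drop the subscript $Q$ and put $\varrho=R_N+W_S$. Constants $C$ depend only on $\epsilon$, $\|F\|_\infty$, and $\Lip(F)$. For real $f\in C(\Omega)$, define
\[
\|f\|_*=\|f\|_\infty+\sup_y[f(\cdot,y)]+\sup_x\Lip(f(x,\cdot)).
\]
A function $G$ representing $f(\cdot,y)$ can be truncated to $[\min f,\max f]$ without increasing any $\Lip_i(G)$. It follows that $\|ff'\|_*\leq\|f\|_*\|f'\|_*$, and that $\|\chi\circ f\|_*\leq\|\chi\|_\infty+\Lip(\chi)\|f\|_*$ for $\chi$ Lipschitz on that interval. Also, $\|f\circ T\|_*\leq\|f\|_*$. Splitting $\rho_{NS}-\rho$ as in Proposition~\ref{propMoments} and using Minkowski's inequality, we obtain
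\begin{equation}\label{eqScalar}
\mathbb E\Big|\int f\,d(\rho_{NS}-\rho)\Big|^2\leq\varrho^2\|f\|_*^2 .
\end{equation}

\emph{Features.} Expanding $\exp(2\langle v(\omega),v(\omega')\rangle/\epsilon)$ in its power series gives $\bar k(\omega,\omega')=\langle\Psi(\omega),\Psi(\omega')\rangle_{\ell^2}$, with $|\Psi|=1$. The coordinates of $\Psi$ are indexed by $\iota=(p,q_1,\ldots,q_p)$, with $p\geq0$ and $0\leq q_i<Q$, and are given by
\[
\psi_\iota=e^{-|v|^2/\epsilon}\Big(\frac{(2/\epsilon)^p}{p!\,Q^p}\Big)^{1/2}\prod_{i=1}^pF\circ T^{q_i}.
\]
We have $\||v|^2\|_*=\|M_QF^2\|_*\leq\|F\|_*^2$. There are $Q^p$ indices of order $p$, which cancels the factor $Q^{-p}$. Thus
\begin{equation}\label{eqFeatures}
\sum_\iota\|\psi_\iota\|_*^2\leq\|e^{-|v|^2/\epsilon}\|_*^2\exp(2\|F\|_*^2/\epsilon)\leq C .
\end{equation}
By the Cauchy--Schwarz inequality in $\ell^2$, \eqref{eqScalar}, and \eqref{eqFeatures}, every deterministic $f$ satisfies
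\begin{equation}\label{eqSup}
\mathbb E\sup_\omega\Big|\int\bar k(\omega,\cdot)f\,d(\rho_{NS}-\rho)\Big|^2\leq\sum_\iota\mathbb E\Big|\int\psi_\iota f\,d(\rho_{NS}-\rho)\Big|^2\leq C\varrho^2\|f\|_*^2 .
\end{equation}

\emph{Normalization.} For the unnormalized kernel, set $u=\hat u=1$. Otherwise, note that for bounded $f$, the integral $\int\bar k((x,y),\cdot)f\,d\rho$ is an explicit function of $x,\ldots,T^{Q-1}x$ and $y$. Its Lipschitz constant is at most $C\|f\|_\infty/Q$ in each of the first $Q$ variables, and at most $C\|f\|_\infty$ in $y$. The functions $r,l,\hat r,\hat l$ lie between $1/C$ and $C$. Hence $r$, $1/r$, $l$, and $u$ have $*$-norm at most $C$. Moreover,
\[
\hat l(\omega)-l(\omega)=\int\bar k(\omega,\cdot)\Big(\frac1{\hat r}-\frac1r\Big)d\rho_{NS}+\int\bar k(\omega,\cdot)\frac1r\,d(\rho_{NS}-\rho).
\]
Applying \eqref{eqSup} with $f=1$ and then with $f=1/r$, we find that the mean squares of $\|\hat r-r\|_\infty$, $\|\hat l-l\|_\infty$, and $\|\hat u-u\|_\infty$ are at most $C\varrho^2$.

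\emph{Eigenvalues.} The operators $K$ and $\hat K$ have the same nonzero eigenvalues as the positive operators on $\ell^2$ given by
\[
\Sigma=\int u^2\,\Psi\otimes\Psi\,d\rho,\qquad\hat\Sigma=\int\hat u^2\,\Psi\otimes\Psi\,d\rho_{NS}.
\]
Replacing $\hat u$ by $u$ changes $\hat\Sigma$ by at most $\|\hat u^2-u^2\|_\infty$ in Hilbert--Schmidt norm. Applying \eqref{eqScalar} to each matrix entry then gives
\begin{equation}\label{eqHS}
\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\leq C\varrho^2+2\varrho^2\sum_{\iota,\iota'}\|u^2\psi_\iota\psi_{\iota'}\|_*^2\leq C\varrho^2 .
\end{equation}
The bound on eigenvalues follows from the Hoffman--Wielandt inequality for positive compact operators, $\sum_j|\hat\lambda_j-\lambda_j|^2\leq\|\hat\Sigma-\Sigma\|^2_{\rm HS}$; see \cite{RosascoEtAl10}.

\emph{Eigenspaces.} Let $I$ be $\delta$-isolated, and let $\chi(t)=\chi_I(t)/t$ with $\chi_I$ from \eqref{eqCutoff}. Then $\|\chi\|_\infty\leq2/\delta$ and $\Lip(\chi)\leq8/\delta^2$. If $\|\hat\Sigma-\Sigma\|_{\rm HS}<\delta/2$, then
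\[
\pi_I(\omega,\omega')=u(\omega)u(\omega')\langle\Psi(\omega),\chi(\Sigma)\Psi(\omega')\rangle,
\]
and the same identity holds with hats. Computing matrix entries between eigenbases of $\hat\Sigma$ and $\Sigma$ shows that $\|\chi(\hat\Sigma)-\chi(\Sigma)\|_{\rm HS}\leq\Lip(\chi)\|\hat\Sigma-\Sigma\|_{\rm HS}$. Therefore
\[
\|\hat\pi_I-\pi_I\|_\infty\leq C\delta^{-2}\big(\|\hat\Sigma-\Sigma\|_{\rm HS}+\|\hat u-u\|_\infty\big).
\]
This also holds when $\|\hat\Sigma-\Sigma\|_{\rm HS}\geq\delta/2$, because $\pi_I$ and $\hat\pi_I$ are always bounded by $C/\delta$. The right side does not depend on $I$, so \eqref{eqHS} and the bound on $\hat u-u$ complete the proof. \qed

\subsection{Proof of Claim (b)}

Let $f$ be represented by $G$ with $\ell_i=\Lip_i(G)$ and $\ell=\sum_i\ell_i$, and set $\ell_i=0$ for indices out of range. Then $M_Nf$ has a representation whose $j$-th Lipschitz constant is at most $N^{-1}\sum_{n<N}\ell_{j-n}$. These numbers are at most $\ell/N$ and sum to $\ell$. By \eqref{eqDevroye}, $\operatorname{Var}_\mu M_Nf\leq D\ell^2/N$, so $R_N\leq(D/N)^{1/2}$.

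Now consider the product with the rotation $\alpha\mapsto\alpha+\theta$ of $\mathbb T$, equipped with the sum of the two metrics. Bad approximability means that $|e^{ik\theta}-1|\geq c/|k|$ for some $c>0$ and all integers $k\neq0$. For fixed $\alpha$, the preceding argument bounds the variance of $M_Nf(\cdot,\alpha)$ by $D\ell^2/N$. Its mean is $M_Ng(\alpha)$, where $g=\int f(x,\cdot)\,d\mu(x)$. Since the rotation is an isometry, $\Lip(g)\leq\ell$. In terms of the Fourier coefficients $g_k$ of $g$,
\[
\|M_Ng-g_0\|_2^2\leq\sum_{k\neq0}\frac{4|g_k|^2}{N^2|e^{ik\theta}-1|^2}\leq\frac4{c^2N^2}\sum_kk^2|g_k|^2\leq\frac{4\ell^2}{c^2N^2}.
\]
Adding the two variances proves the claim. \qed

\end{document}
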